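# Absence of finite closure in critical macroscopic dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned macroscopic models commonly assume that an observable, together with a few closure variables, obeys a stochastic differential equation. We prove that this assumption fails for the magnetization of the two-dimensional Ising model under critical Glauber dynamics, whatever closure variables are chosen. No non-constant scaling limit of the magnetization is a locally Lipschitz function of a finite-dimensional semimartingale. Moreover, forecasting it to accuracy ε, with Lipschitz constants polynomial in 1/ε, requires at least c log(1/ε) latent variables. Both results rest on a positive one. Independent patches with frozen ghost cells reproduce the magnetization increment of the full critical system whenever the patches are much larger than a measurable dynamical length. It follows that the increments are asymptotically Gaussian, subdiffusive, and determined by small-system simulations.

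## I. INTRODUCTION

The order parameter of a material near a phase transition evolves much more slowly than its microscopic constituents. This separation of time scales suggests that a low-dimensional equation should govern it. Eliminating the remaining variables produces memory in general [1], and closure modeling tries to absorb that memory into a few additional variables.

Data for such models are expensive, so they are often generated on small patches [2]. Chen, Huang, Novoselov and Li [3] combine the two ideas. They evolve patches of a large configuration, learn closure variables, and fit a stochastic differential equation (SDE). Their theorem justifies the patch data as the time lag tends to zero, assuming conditional independence between patches. They apply the method to the critical planar Ising model and recover its equilibrium exponents from the fitted SDE.

Whether an SDE can describe the *dynamics* at that point is less clear. In the Curie–Weiss model the critical magnetization does converge to a diffusion [4]. For short-range interactions, perturbation theory indicates non-Markovian behavior after a critical quench [5]. Equilibrium simulations in the plane show a mean-square displacement growing like $t^{0.81}$ [6]. Zhong, Panja, Barkema and Ball [7] proposed a Gaussian description with power-law memory, and noted that they had no proof. Rigorous work has centered on the relaxation time, which is at most polynomial in the side length $L$ [8] and at least $cL^2/\log^2L$ [9]. These bounds do not describe the law of the magnetization path.

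Two questions arise. Do patch simulations remain valid over long lags at criticality? And can any finite set of closure variables close the resulting dynamics?

We answer the first positively and the second negatively. We also prove the Gaussianity and subdiffusion observed in [6,7], though not the value of the exponent. The main step is a locality estimate for the critical dynamics, stated in Sec. II. Its consequences are in Sec. III, and all proofs are in the appendices.

## II. METHODOLOGY

Let $\mu$ be the zero-field Ising measure on the $L\times L$ torus at $\beta_c=\frac12\log(1+\sqrt2)$. Here $L$ is a large power of two and $n=L^2$. Let $X_t$ be the Glauber dynamics of [3], in which each spin is resampled at rate one from its conditional law. We always take $X_0\sim\mu$. We write $P_t$ for the semigroup, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. The constants $c,C>0$ are universal and may change between lines.

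The total spin is $S=\sum_x\sigma_x$, and the normalized magnetization $M=L^{-15/8}S$ has variance of order one. Define
$$
\chi(t)=\frac1{2n}\,\mathbb E\big(S(X_t)-S(X_0)\big)^2=\frac1n\langle S,(1-P_t)S\rangle,\qquad \xi(t)=\chi(t)^{4/7}. \tag{1}
$$
We call $\xi(t)$ the *dynamical length*. By the spectral theorem, $\chi$ is continuous, increasing and concave. Appendix B gives $\chi(t)\le t$, $\chi(1)\ge c$ and $\xi(\infty)\asymp L$.

### A. Closure modeling

Suppose latent variables $z=z(\sigma)$ include $M$ and evolve autonomously. Then the optimal forecast $P_tM$ is a function of $z$. We ask only for an approximate version of this consequence.

**Definition.** Let $\Lambda\ge1$. A *$(d,\Lambda,\varepsilon)$-closure up to time $T$* consists of an encoder $z$ with values in a $d$-dimensional normed space, normalized by $\mu(|z|^2)\le1$, and $\Lambda$-Lipschitz functions $h_t$ such that
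$$
\|P_tM-h_t(z)\|\le\varepsilon\qquad(0\le t\le T).
$$

The encoder is arbitrary. It may be nonlinear, nonlocal and dependent on $L$. Some regularity of $h_t$ is necessary, since the digits of one real number can store the whole configuration.

### B. Partial evolution over long lags

*Patches.* Let $b\in[2,L/2]$ be a power of two. Freeze every site having a coordinate divisible by $b$. These ghost cells separate $K=(L/b)^2$ patches. Let $X^b_t$ be the resulting dynamics, with the same initial state and update randomness as $X_t$, and let $P^b_t$ be its semigroup. Each patch can be simulated on its own.

*Walls.* To measure the largest effect of a boundary, start from $\mu$, set all spins at distance at least $R$ from the origin to $+1$, and hold them there. Let $\delta_t(R)$ be the resulting mean of the spin at the origin at time $t$.

*Theoretical justification.* The following result needs neither a small lag nor an independence assumption.

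**Theorem 1.** *Let $t\ge1$ and $\xi=\xi(t)$.*

*(a) For every $p>0$ and $1\le R\le L/2$,*
$$
0\le\delta_t(R)\le C_p\,R^{-1/8}(1+R/\xi)^{-p}.
$$

*(b) If $b\ge\xi$, then*
$$
\mathbb E\big(S(X_t)-S(X^b_t)\big)^2\le C\,\frac{\xi}{b}\;\mathbb E\big(S(X_t)-S(X_0)\big)^2 .
$$

The relative error is uniform in the size of the full system, even though equilibrium correlations extend across that system.

## III. RESULTS

### A. Gaussian subdiffusion

**Theorem 2.** *There are constants $c_0,c_1>0$ and $H<1/2$ with the following properties.*

*(a) Fix $k$. Along any sequence with $t\ge1$ and $\xi(t)/L\to0$, the vector*
$$
\Big(\frac{S(X_{jt})-S(X_0)}{\sqrt{n\chi(t)}}\Big)_{1\le j\le k}
$$
*has vanishing Lévy–Prokhorov distance from the centered Gaussian vector with the same covariance.*

*(b) If $t\ge1$ and $\xi(t)\le c_1L$, then*
$$
\tfrac1n\|S-P_tS\|^2=2\chi(t)-\chi(2t)\ge c_0\,\chi(t). \tag{2}
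$$
*Consequently, $\chi(t)\le C(t/s)^{2H}\chi(s)$ for all $1\le s\le t$.*

*(c) Let $\chi',\xi'$ refer to a torus of side $L'\le L$. If $t\ge1$ and $\bar\xi=\max(\xi(t),\xi'(t))\le c_1L'$, then*
$$
|\chi(t)/\chi'(t)-1|\le C(\bar\xi/L')^{c}.
$$

Since $\bar\xi\le t^{4/7}$, a system of side much larger than $t^{4/7}$ determines the increment law of every larger system. Inequality (2) says that consecutive increments have correlation at most $-c_0/2$. This memory persists at every lag from one sweep up to the macroscopic time $T_L$, defined by $\xi(T_L)=c_1L$.

### B. Failure of stochastic differential equations

Suppose $M$ is one coordinate of $z$. At lag $t$, the Gaussian likelihood loss for full-system data in [3] is minimized by the diffusion matrix $\Sigma_t=t^{-1}\operatorname{Cov}(z(X_t)\mid z(X_0))$. For a valid SDE model, this should stabilize over the lags $1\ll t\ll T_L$.

**Theorem 3.** *(a) For every such encoder and all $1\le s\le t$,*
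$$
\mathbb E\,\Sigma_t^{MM}\le C\,(s/t)^{1-2H}\;\mathbb E\,\Sigma_s^{MM}.
$$

*(b) Let $t_L>0$ be arbitrary. Suppose that, along a sequence $L\to\infty$, the finite-dimensional laws of $(M(X_{ut_L}))_{u\ge0}$ converge to those of $h(Z_u)$, where $Z$ is a finite-dimensional semimartingale and $h$ is locally Lipschitz. Then $h(Z_u)$ is constant in time.*

Part (b) covers latent SDEs of every dimension, including those with jumps or path-dependent coefficients.

### C. Number of closure variables

The last result does not presuppose an SDE, or any other form of latent dynamics.

**Theorem 4.** *There is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $L\ge1/\varepsilon$, every $(d,\Lambda,\varepsilon)$-closure up to time $T_L$ satisfies*
$$
d\,\log(7\Lambda/\varepsilon)\ge c\,\log^2(1/\varepsilon).
$$
*Conversely, for every $L$ there is a closure for all times with $d\le C\varepsilon^{-2}$ and $\Lambda\le C/\varepsilon$.*

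For fixed $d$ and $\Lambda$, the forecast error therefore stays bounded below as $L\to\infty$. If $\Lambda$ is polynomial in $1/\varepsilon$, then $d$ must grow at least like $\log(1/\varepsilon)$.

## IV. DISCUSSION

The two components of the framework in [3] behave differently at criticality. Partial evolution is valid far beyond the short-lag regime, while finite closure is never asymptotically exact. This does not conflict with the equilibrium exponents reported in [3], because an SDE can have the correct stationary law and incorrect kinetics.

The obstruction is the anomalous dimension. By Theorem 1, restricting attention to a smooth window of size $R$ changes the dynamical response by a relative amount $O((\xi/R)^2)$. The susceptibility of that window grows only like $R^{7/4}$. Because $7/4<2$, the two facts are compatible only if each increment is partly reversed. Every scale then contributes a new, nearly independent piece of information to the forecast.

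Several limitations remain. We treat the stationary planar dynamics, and the exponent $H$ is not explicit. We do not construct a scaling limit; apart from Theorem 3(b), the results concern finite systems. The two bounds in Theorem 4 are also far apart.

For applications, the results favor memory kernels, or latent dimensions that grow with the required accuracy. Theorem 3(a) gives a practical diagnostic: the fitted noise strength keeps decreasing as the training lag grows.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $\lvert x\rvert$ | Supremum distance from the origin on the torus |
| $B_R,\ O_R,\ \partial_R$ | Sites with $\lvert x\rvert\le R$, $\ge R$ and $=R$, respectively |
| $S_A$ | Sum of the spins in $A$ |
| $E_Af$ | Conditional expectation of $f$ given the spins outside $A$ |
| $\nabla_xf$ | Change in $f$ when $\sigma_x$ goes from $-1$ to $+1$ |
| $r_t(x)$ | The response $\langle\sigma_0,(1-P_t)\sigma_x\rangle$, which sums to $\chi(t)$ |

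A function is *admissible on $D$* if it is increasing, takes values in $[0,1]$, and depends only on the spins in $D$.

## Appendix B: Glauber dynamics and equilibrium estimates

Let $p_x$ be the conditional probability that $\sigma_x=1$. It is increasing in the neighboring spins. The generator and Dirichlet form are
$$
\mathcal Lf=\sum_x(p_x-\mathbf 1_{\sigma_x=1})\nabla_xf,\qquad
\mathcal E(f,g)=-\langle f,\mathcal Lg\rangle=\sum_x\mu\big(p_x(1-p_x)\nabla_xf\,\nabla_xg\big).
$$
Thus $\mathcal E(f,g)\ge0$ for increasing $f,g$, and $\mathcal E(f,g)=0$ when they depend on disjoint sets.

Common clocks and uniform variables couple all our dynamics monotonically, so their semigroups preserve increasing functions. Freezing a set of sites preserves $\mu$ conditioned on those sites. We have $r_t(x)=\int_0^t\mathcal E(\sigma_0,P_s\sigma_x)\,ds\ge0$. Hence $\chi(1)\ge r_1(0)\ge c$. Also $\chi(t)\le t\,\mathcal E(S,S)/n\le t$.

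Besides the FKG inequality and the Edwards–Sokal coupling, we use four published results.

- **(F1)** [10]. In the critical FK–Ising model, a rectangle of bounded aspect ratio is crossed with probability in $[c,1-c]$, under any boundary condition. Moreover, $\mu(\sigma_0\mid\sigma=+\text{ on }O_R)\asymp R^{-1/8}$.
- **(F2)** [11, Cor. 1.3]. In an Ising ferromagnet with arbitrary fields, $\operatorname{Cov}(\sigma_x,\sigma_y)$ is at most its value with zero field and free boundary.
- **(F3)** [12]. Start a monotone heat-bath dynamics from a law whose density with respect to the stationary law is decreasing. Suppressing all updates at a fixed set of sites makes the law at time $t$ stochastically smaller.
- **(F4)** [13]. Consider a positively associated bond percolation invariant under the symmetries of $\mathbb Z^2$. If a $6s\times2s$ rectangle is crossed the short way with probability at least $a>0$, it is crossed the long way with probability at least $c(a)>0$.

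**Lemma 1.** *There is $\kappa\in(0,1]$ such that the following hold.*

*(a) For $2\le2r\le R<L/2$, a configuration $\eta$ on $B_r$, and configurations $\tau,\tau'$ on $O_R$,*
$$
\mu(\eta\mid\tau)\le e^{C(r/R)^\kappa}\mu(\eta\mid\tau').
$$

*(b) Let $Q$ be a square of side $\ell\le L/2$ and let $|\varphi|\le1$. Given any spins outside $Q$, the $L^4$ norm of $\sum_{x\in Q}\varphi(x)\sigma_x$ is at most $C\ell^{15/8}$.*

*(c) Let $A=\{R<|x|<R+r\}$ with $2\le r\le R$ and $R+r\le L/4$. Given any spins outside $A$, the variance of $S_A$ is at most $C|A|r^{7/4}$.*

*Proof.* (a) The partition function $Z(\eta,\tau)$ of the annulus is log-supermodular. Hence $\mu(\eta\mid+)/\mu(\eta\mid\tau)$ is increasing in $\eta$, and the ratio of its extreme values is at most
$$
\frac{Z(+,+)Z(-,-)}{Z(+,-)Z(-,+)}=\pi^{-2}.
$$
Here $\pi$ is the FK probability that no open path crosses the annulus, with both boundaries wired together. Dual circuits in dyadic annuli give $\pi\ge\max(c,1-C(r/R)^\kappa)$ by (F1). The likelihood ratio has mean one, which proves (a).

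(b) For four points $x_i\in Q$, let $d_i$ be the distance from $x_i$ to the other points and to $Q^c$. Conditioning outside disjoint boxes and using (F1) bounds the four-spin expectation in absolute value by $C\prod_i(1+d_i)^{-1/8}$. By Hölder's inequality, the average of this product over $Q^4$ is at most the average of $(1+d_1)^{-1/2}$. The latter is $O(\ell^{-1/2})$.

(c) By (F2), $\operatorname{Cov}(\sigma_x,\sigma_y)$ is at most the free FK connection probability in $A$. A connection requires an arm from each point to distance $\min(r,|x-y|/3)$. It must also cross at least $c|x-y|/r-C$ further disjoint square sections, along one of the two ways around $A$. By (F1), its probability is at most
$$
C\min(r,1+|x-y|)^{-1/4}e^{-c|x-y|/r}.
$$
Sum over $x$ and $y$. ∎

Part (a) implies $\mu(\eta,\tau)\asymp\mu(\eta)\mu(\tau)$, which we use in both directions. Part (b) gives $\|M\|_4\le C$. Parts (a) and (F1), applied to a box $Q$ of side $L/8$, give $\|S\|^2\ge\|S_Q\|^2\ge cL^{15/4}$. Therefore $\xi(\infty)\asymp L$.

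## Appendix C: Theoretical Analysis

We prove Theorem 1 in five parts. Parts 1 and 2 show that little influence crosses an annulus much larger than $\xi$. Parts 3 and 4 multiply these gains over scales. Part 5 treats the patches.

### 1. Boundary influence is visible in the magnetization

**Lemma 2.** *Let $r\ge16$ be a power of two. Let $A\subset B_{L/4}$ contain every site within distance $3r/8$ of a set $F$. If $f$ is admissible on $F$, then*
$$
Cr^{-15/8}E_AS_A-E_Af
$$
*is increasing.*

We use the disagreement representation of Aizenman, Harel and Peled [14]. Crossing estimates for it at criticality were developed by Ding, Huang and Xia [15]. We derive the one we need from (F4).

*Proof.* Give each edge a variable $\omega_e\in\{-1,0,1\}$ with weight
$$
\prod_{v\in e}\big(\mathbf 1_{\omega_e=\sigma_v}+\vartheta\,\mathbf 1_{\omega_e=0}\big),\qquad \vartheta=(e^{2\beta_c}-1)^{-1/2}.
$$
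Summing over $\omega$ recovers the Ising model, and the joint weight satisfies the FKG lattice condition.

Take independent copies $(\sigma,\omega)$ and $(\sigma',\omega')$ in $A$, with boundary conditions $\tau\le\tau'$. Call an edge *live* if $\omega'_e>\omega_e$ and $\sigma'>\sigma$ at both endpoints. Liveness is increasing in $(\sigma',\omega',-\sigma,-\omega)$, so live edges are positively associated. Let $\mathcal C$ consist of the boundary sites where $\tau'>\tau$ and all sites joined to them by live paths.

Given $\mathcal C$, the two spin configurations off $\mathcal C$ are exchangeable. To see this, consider a non-live edge from $\mathcal C$ to a site $v\notin\mathcal C$. Its total weight is $\vartheta^4$ if $\sigma_v\ne\sigma'_v$, and $\vartheta^2(1+\vartheta^2)$ otherwise. This is symmetric in the two copies, as are all other factors. Consequently,
$$
\mathbb E[\sigma'_x-\sigma_x]=2\,\mathbb P(x\in\mathcal C),\qquad
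\mathbb E[f(\sigma')-f(\sigma)]\le\mathbb P(\mathcal C\cap F\ne\emptyset). \tag{3}
$$

Put $s=r/16$. By Lemma 1(a), an event within $B_{3s}$ has comparable probabilities under all pairs of boundary conditions on $\partial_{6s}$, and also in infinite volume.

Consider first the pair $(-,+)$ on $\partial_{6s}$. By (3) and (F1), each $x\in B_s$ has a live path to $\partial_{3s}$ with probability at least $cs^{-1/8}$. Exchangeability, Cauchy–Schwarz and Lemma 1(b) also give
$$
cs^{15/8}\le\mathbb E\big[S_{B_s}(\sigma')-S_{B_s}(\sigma)\big]\le Cs^{15/8}\,\mathbb P(\mathcal C\cap B_s\ne\emptyset)^{1/2}.
$$
So in infinite volume, live edges cross from $B_s$ to $\partial_{3s}$ with probability at least $c$. Such a path crosses one of four $6s\times2s$ rectangles the short way. By (F4) and FKG, a live circuit goes around $\{s\le|x|\le3s\}$ with probability at least $c$. The arm and circuit bounds transfer to all boundary conditions.

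Return to $A$. Let $y\in F$ and $x\in y+B_s$. If $\mathcal C$ meets $y+B_s$, and the arm from $x$ and the circuit around $y$ both occur, then $x\in\mathcal C$. By FKG,
$$
\mathbb P(x\in\mathcal C)\ge cs^{-1/8}\,\mathbb P\big(\mathcal C\cap(y+B_s)\ne\emptyset\big).
$$
Cover $F$ by such boxes with bounded overlap and sum. This gives $\mathbb P(\mathcal C\cap F\neq\emptyset)\le Cr^{-15/8}\sum_{x\in A}\mathbb P(x\in\mathcal C)$. With (3), this is the claim. ∎

### 2. Response across one annulus

Fix $t\ge1$, write $\xi=\xi(t)$, and set
$$
G=(1-t\mathcal L)^{-1}=\int_0^\infty e^{-u}P_{ut}\,du.
$$
As operators, $0\le1-G\le1-P_t$. In Parts 2–4, $R$ is a power of two and all radii are at most $L/4$. Define
$$
\gamma(R)=\sup\{\langle f,(1-G)g\rangle: f\text{ admissible on }B_R,\ g\text{ admissible on }O_{2R}\}.
$$

**Lemma 3.** *If $R\ge C\xi$, then $\gamma(R)\le C(\log(R/\xi))^{-1/2}$.*

*Proof.* Fix $f,g$ and put $v=(1-G)g$, so that $\|v\|\le1$. For every increasing $h$ and every $D\subset B_{2R-1}$,
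$$
0\le\langle h,v\rangle\le\langle E_Dh,v\rangle. \tag{4}
$$
The first inequality holds because $\langle h,v\rangle=t\mathcal E(h,Gg)$. For the second, $h-E_Dh$ is orthogonal to $g$, while $\langle h-E_Dh,Gg\rangle\ge0$ by FKG.

Let $A=\{R<|x|<2R\}$. For dyadic $r\le R$, consider the rings
$$
A_j=\{R+(j-1)r<|x|<R+jr\},\qquad 1\le j\le R/r,
$$
and put $Y_r=E_{\cup_jA_j}S_A$. In particular $Y_1=S_A$.

Suppose $r\ge16$. Let $f_j$ be the conditional expectation of $f$ given the spins on and outside the middle circle of $A_j$. It is admissible on that circle. By (4) and Lemma 2,
$$
\langle f,v\rangle\le\langle f_j,v\rangle\le\langle E_{A_j}f_j,v\rangle\le Cr^{-15/8}\langle E_{A_j}S_{A_j},v\rangle .
$$
Sum over $j$. The spins between the rings contribute nonnegatively by (4), so
$$
\langle f,v\rangle\le C\,\frac{\langle Y_r,v\rangle}{Rr^{7/8}}. \tag{5}
$$

We split $Y_r=S_A+(Y_r-S_A)$. Cauchy–Schwarz and $r_t\ge0$ give
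$$
\langle S_A,v\rangle\le\langle S_A,(1-P_t)S_A\rangle^{1/2}\le(|A|\chi(t))^{1/2}\le CR\,\xi^{7/8}.
$$

The differences $Y_r-Y_{r/2}$ are martingale increments, hence orthogonal. By Lemma 1(c),
$$
\|Y_r-Y_{r/2}\|\le\|Y_r-S_A\|\le CRr^{7/8}.
$$
By Bessel's inequality, the numbers $e_r=|\langle Y_r-Y_{r/2},v\rangle|/(Rr^{7/8})$ satisfy $\sum_re_r^2\le C$. Moreover,
$$
e'_r:=\frac{|\langle Y_r-S_A,v\rangle|}{Rr^{7/8}}\le\sum_{i:\ r/2^i\ge2}2^{-7i/8}e_{r/2^i},
$$
so $\sum_r(e'_r)^2\le C$ by Young's convolution inequality.

Some dyadic $r\in[\sqrt{R\xi},R]$ therefore has $e'_r\le C(\log(R/\xi))^{-1/2}$. Since $\xi\ge c$, this $r$ is at least $16$. Now (5) gives $\langle f,v\rangle\le C(\xi/r)^{7/8}+Ce'_r$, as required. ∎

### 3. Walls and equilibrium response

Let $(D,U,V)$ be either $(B_R,O_{2R},O_{4R})$ or $(O_{4R},B_{2R},B_R)$. Write $\partial D$ for $\partial_R$ in the first case and $\partial_{4R}$ in the second. Let $\mathcal L^U$ and $G^U$ be the generator and resolvent when the spins in $U$ are set to $+1$ and held there. For increasing $f$ depending on $D$, put
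$$
w(f)=\mu(G^Uf-f).
$$

**Lemma 4.** *There is a function $\rho$, admissible on $\partial D$, such that*
$$
w(f)\le C\langle\rho,(1-G)f\rangle,\qquad \mu(Gf-f\mid\sigma_V)\le C\,w(f).
$$

*Proof.* Let $\mu^+=\mu(\cdot\mid\sigma_U=+)$, and let $\zeta$ denote the spins on $\partial D$. Set
$$
\phi_0=\mu(Gf-f\mid\zeta),\quad \phi_1=\mu(G^Uf-f\mid\zeta),\quad \phi_2=\mu^+(G^Uf-f\mid\zeta).
$$
Given $\zeta$, the law on $D$ is the same under $\mu$ and $\mu^+$, and $\mu^+$ dominates $\mu$. Also $Gf\le G^Uf$. Hence $\phi_0\le\phi_1\le\phi_2$. Stationarity gives $\mu(\phi_0)=\mu^+(\phi_2)=0$.

The density $\tilde\rho$ of $\zeta$ under $\mu^+$ with respect to $\mu$ is increasing. It lies in $[c,C]$ by Lemma 1(a). Thus
$$
w(f)\le\mu(\phi_2-\phi_0)\le C\mu^+(\phi_2-\phi_0)=C\langle\tilde\rho,(1-G)f\rangle .
$$
Normalizing $\tilde\rho$ proves the first bound.

For the second, let $\Psi=\mu(G^Uf-f\mid\sigma_U)$. It depends only on $\partial_{2R}$. It is nonnegative, because the wall dynamics dominates the dynamics with $U$ frozen, which preserves $\mu(\cdot\mid\sigma_U)$. Since $V\subset U$, Lemma 1(a) gives
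$$
\mu(Gf-f\mid\sigma_V)\le\mu(\Psi\mid\sigma_V)\le C\mu(\Psi)=Cw(f).\qquad∎
$$

### 4. Proof of Theorem 1(a)

This step is a finite-size iteration in the spirit of Simon and Lieb [16]. Let $a(R)$ be the supremum of $\langle\sigma_0,(1-G)g\rangle$ over $g$ admissible on $O_R$. By FKG and (F1), $a(R)\le CR^{-1/8}$.

Take $U=O_{2R}$, and put $u=G^U\sigma_0$ and $W=t(\mathcal L^U-\mathcal L)u$. Since $u$ is increasing and the wall raises each $p_x$, we have $W\ge0$. The function $W$ depends on $B_{2R}$, and
$$
(1-t\mathcal L)u=\sigma_0+W,\qquad \mu(W)=w(\sigma_0)\le Ca(R)
$$
by Lemma 4.

Let $g$ be admissible on $O_{16R}$. As $u$ and $g$ depend on disjoint sets,
$$
\langle(1-t\mathcal L)u,(1-G)g\rangle=t\mathcal E(u,g)=0 .
$$
Apply both bounds of Lemma 4 to $g$, with the triple $(O_{8R},B_{4R},B_{2R})$. This gives
$$
\langle\sigma_0,(1-G)g\rangle=\langle W,Gg-g\rangle\le C\mu(W)\,\gamma(8R).
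$$
We conclude that
$$
a(16R)\le C\,\gamma(8R)\,a(R).
$$

By Lemma 3, the factor $C\gamma(8R)$ is at most $16^{-p-1}$ once $R\ge C_p\xi$. Iteration yields $a(R)\le C_pR^{-1/8}(1+R/\xi)^{-p}$.

The wall dynamics dominates the stationary dynamics. Hence $\delta_t(R)$ is nonnegative and nondecreasing in $t$, and
$$
e^{-1}\delta_t(2R)\le\int_0^\infty e^{-s}\delta_{st}(2R)\,ds=w(\sigma_0)\le Ca(R).
$$
Since $\delta_t(R)$ is at most one and nonincreasing in $R$, the bound extends to all radii. ∎

### 5. Proof of Theorem 1(b)

Tile the torus by squares $Q$ of dyadic side $\ell\asymp\xi$. Let $X'$ and $X''$ be two coupled dynamics from $X_0$, each with some set of frozen sites. Suppose these sets agree at distances less than $R$ from $Q$. We claim that, for every $p$,
$$
\big\|S_Q(X'_t)-S_Q(X''_t)\big\|_2\le C_p\,\ell^{15/8}(1+R/\ell)^{-p}. \tag{6}
$$

For $x\in Q$, both spins at $x$ lie between those of the dynamics with minus and plus walls at distance $R$ from $x$ and the same frozen sites inside. The law of $X_0$ inside the wall has decreasing density with respect to the plus-boundary measure. By (F3) and spin-flip symmetry, freezing can only reduce the effect of either wall. Therefore
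$$
\mathbb E|X'_t(x)-X''_t(x)|\le2\delta_t(R).
$$
For $R\ge\ell$, part (a) now bounds the $L^1$ norm of the difference in (6) by $C_p\ell^{15/8}(R/\ell)^{-3p}$. Both processes are stationary, so Lemma 1(b) bounds its $L^4$ norm by $C\ell^{15/8}$. The inequality $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$ proves (6).

By stationarity, $\mathbb E(S(X_t)-S(X_t^b))^2=2\sum_{Q,Q'}q(Q,Q')$, where
$$
q(Q,Q')=\langle S_Q,S_{Q'}\rangle-\mathbb E\big[S_Q(X_t)S_{Q'}(X^b_t)\big].
$$
We bound $q$ in two ways.

- Let $d_1$ be the distance from $Q'$ to the ghost cells. Replacing $X^b$ by $X$ in the second factor and using (6) gives $|q|\le C\ell^{15/4}(1+d_1/\ell)^{-6}$.
- Let $d_2=\operatorname{dist}(Q,Q')$. Replace both processes by the stationary one that freezes only the ghost cells at distance less than $d_2/2$ from $Q'$. This gives $|q|\le C\ell^{15/4}(1+d_2/\ell)^{-6}$.

The geometric mean of these bounds sums to at most $C\ell^{15/4}\,n/(\ell b)\le Cn\chi(t)\,\xi/b$. This proves Theorem 1(b). ∎

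We record one more consequence of (6). Comparing with the dynamics that freezes $Q$ gives $\langle S_Q,(1-P_t)S_{Q'}\rangle\le C\ell^{15/4}(1+d_2/\ell)^{-6}$. Since $r_t\ge0$, summing over $Q'$ with weight $(\ell+d_2)^2$ yields
$$
\sum_x|x|^2r_t(x)\le C\,\xi(t)^2\chi(t)\qquad(t\ge1). \tag{7}
$$

## Appendix D: Additional Proofs

**Lemma 5.** *Let $Y=\sum_IY_I\in\mathbb R^k$ be a sum over the $K$ patches. Given the ghost cells, suppose that:*

- *the $Y_I$ are independent and centered;*
- *the law of $Y_I$ depends only on the border of patch $I$;*
- *each coordinate of $Y_I$ has $L^4$ norm at most $\Theta K^{-1/2}$, where $\Theta\ge1$.*

*Let $Z$ be the centered Gaussian vector with the covariance of $Y$. If all second and third partial derivatives of $\psi$ are bounded by $J$, then*
$$
|\mathbb E\psi(Y)-\mathbb E\psi(Z)|\le CJ(k\Theta)^3K^{-\kappa/4}.
$$

*Proof.* Condition on the ghost cells, and replace the $Y_I$ one at a time by Gaussians with the same covariance. By Taylor's formula, the total error is at most $CJ(k\Theta)^3K^{-1/2}$.

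Each entry of the conditional covariance of $Y$ is a sum of $K$ local terms bounded by $\Theta^2/K$. By Lemma 1(a), two terms at distance $mb$ have covariance at most $C\Theta^4K^{-2}(1+m)^{-\kappa}$. The entry therefore has standard deviation at most $C\Theta^2K^{-\kappa/4}$. Interpolating between the two Gaussian covariances costs at most $CJk^2\Theta^2K^{-\kappa/4}$. ∎

### 1. Proof of Theorem 2

(a) By concavity, $\chi(jt)\le j\chi(t)$. If $b/\xi(t)\to\infty$, Theorem 1(b) lets us replace $X$ by $X^b$ with vanishing $L^2$ error. Given the ghost cells, the patches are independent and stationary. By Lemma 1(b), their normalized increments satisfy Lemma 5 with $\Theta=C(b/\xi(t))^{7/8}$. Let $b/\xi(t)$ diverge so slowly that $\Theta^3K^{-\kappa/4}\to0$.

(b) The identity in (2) follows by expanding $(1-P_t)^2$. For the inequality, let $R=\lambda\xi(t)$ with a large constant $\lambda$, and assume $R\le L/8$. Set
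$$
\varphi(x)=(1-|x|/R)_+,\qquad N=\sum_x\varphi(x)^2\asymp R^2,\qquad F=N^{-1/2}\sum_x\varphi(x)\sigma_x .
$$
Write $\chi_F(s)=\langle F,(1-P_s)F\rangle$. Then
$$
\chi(s)-\chi_F(s)=\frac1{2N}\sum_yr_s(y)\sum_x\big(\varphi(x+y)-\varphi(x)\big)^2 .
$$
The inner sum is at most $C|y|^2$. By (7), for $s\in\{t,2t\}$,
$$
0\le\chi(s)-\chi_F(s)\le C\lambda^{-2}\chi(t).
$$

Lemma 1(b) gives $\|F\|^2\le C\lambda^{7/4}\chi(t)$. For large $\lambda$, Cauchy–Schwarz now yields
$$
\tfrac14\chi(t)^2\le\chi_F(t)^2\le\|F\|^2\big(2\chi_F(t)-\chi_F(2t)\big)
\le C\lambda^{7/4}\chi(t)\big(2\chi(t)-\chi(2t)+C\lambda^{-2}\chi(t)\big).
$$
Thus
$$
2\chi(t)-\chi(2t)\ge(c\lambda^{-7/4}-C\lambda^{-2})\,\chi(t).
$$
Fix $\lambda$ so that the coefficient is positive. This proves (2), with $c_1\le1/(8\lambda)$ chosen small enough that $T_L$ exists.

Take $c_0<1$ and define $H$ by $2^{2H}=2-c_0$. Iterate $\chi(2t)\le2^{2H}\chi(t)$ while $\xi(t)\le c_1L$. Beyond that point, $\chi$ grows by at most a constant factor. This gives the power bound.

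(c) Choose $b\asymp\sqrt{\bar\xi L'}$. On either torus, Theorem 1(b) shows that the quantity in (1) is
$$
\big(1+O(\sqrt{\bar\xi/b})\big)\,\frac1{2b^2}\,\mathbb E\big(S_I(X^b_t)-S_I(X_0)\big)^2
$$
for a single patch $I$. This expectation is the mean of one nonnegative function of the border of $I$, the same for both tori. By Lemma 1(a), the two means agree up to a factor $1+O((b/L')^\kappa)$. ∎

### 2. Proof of Theorem 3

(a) The mean conditional variance of $S(X_t)$ given $z(X_0)$ is at least its value given $X_0$, which is $n\chi(2t)$. It is at most $\mathbb E(S(X_t)-S(X_0))^2$. Therefore
$$
\chi(t)\le L^{7/4}\,t\,\mathbb E\Sigma_t^{MM}\le2\chi(t),
$$
and Theorem 2(b) applies.

(b) Put $M^*_u=h(Z_u)$. Fourth moments are bounded, so
$$
D(u):=\mathbb E(M^*_u-M^*_0)^2=\lim_L2L^{-7/4}\chi(ut_L).
$$
Suppose $D(u_0)>0$ for some $u_0$. Then $t_L\to\infty$, since $\chi(t)\le t$. Theorem 2(b) gives $D(u)\ge cD(u_0)(u/u_0)^{2H}$ for $u\le u_0$.

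Right continuity and the moment bound give $D(u)\to0$ as $u\to0$. Theorem 2(a), applied along a diagonal sequence, shows that $(M^*_u-M_0^*)/\sqrt{D(u)}$ converges to a standard Gaussian. As $2H<1$, it follows that $(M^*_u-M^*_0)^2/u\to\infty$ in probability.

Divide $[0,1]$ into $m$ equal intervals. By stationarity, for any fixed $A$, the expected fraction of squared increments below $A/m$ tends to zero. Hence the sum of squared increments diverges in probability. For a locally Lipschitz function of a semimartingale, these sums are bounded in probability. This contradiction shows that $D\equiv0$. ∎

### 3. Proof of Theorem 4

*Choice of scales.* Let $q$ be a large constant, and set
$$
\alpha=\varepsilon^{\kappa/100},\qquad k=\lfloor\log_q(1/\alpha)\rfloor .
$$
Choose $b\asymp\varepsilon^{1/2}L$, so that $K\asymp1/\varepsilon$. For $1\le j\le k$, choose $t_j$ with
$$
\xi_j:=\xi(t_j)=q^j\alpha^5b .
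$$
Then $\alpha^5b\le\xi_j\le\alpha^4b$. For small $\varepsilon$ and $L\ge1/\varepsilon$, we have $1\le t_j\le T_L$.

*The forecasts span $k$ dimensions.* Define
$$
N_j=\frac{S-P_{t_j}S}{\sqrt{n\chi(t_j)}},\qquad Y_j=\frac{S-P^b_{t_j}S}{\sqrt{n\chi(t_j)}} .
$$
By (2), $c_0\le\|N_j\|^2\le1$. For $i<j$, the spectral theorem gives
$$
0\le\langle N_i,N_j\rangle\le\sqrt{\chi(t_i)/\chi(t_j)}=q^{-7(j-i)/8}.
$$
For large $q$, the covariance matrix of $N$ is thus at least $c_0/2$ times the identity.

Theorem 1(b) and Jensen's inequality give $\|N_j-Y_j\|\le C\alpha^2$. So the covariance matrix of $Y$ is at least $c_0/4$ times the identity. Also, $Y$ satisfies Lemma 5 with $\Theta=C\alpha^{-5}$.

*A closure confines $Y$ to few cubes.* With probability at least $8/9$, we have $|z|\le3$. This ball has an $\varepsilon/\Lambda$-net of size $\mathcal N\le(7\Lambda/\varepsilon)^d$. To each net point $\hat z$, associate the vector with coordinates
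$$
\hat N_j=(L/\xi_j)^{7/8}\big(h_0(\hat z)-h_{t_j}(\hat z)\big).
$$
On the event $|z|\le3$, take $\hat z$ nearest to $z$. The $L^2$ norm of $N_j-\hat N_j$ on that event is at most $4\varepsilon(L/\xi_j)^{7/8}\le\alpha^2$. With probability at least $8/9-Ck\alpha^2$, the vector $Y$ is therefore within supremum distance $\alpha$ of one of these $\mathcal N$ points.

*Counting.* Convolve the indicator of the $2\alpha$-neighborhood of these points with a product mollifier supported in $[-\alpha,\alpha]^k$. The resulting $\psi$ equals one on the $\alpha$-neighborhood and vanishes outside the $3\alpha$-neighborhood. Its second and third partial derivatives are at most $C\alpha^{-3}$.

The Gaussian vector in Lemma 5 has density at most $C^k$. Hence
$$
\tfrac89-Ck\alpha^2\le\mathbb E\psi(Y)\le\mathcal N(C\alpha)^k+Ck^3\alpha^{-18}\varepsilon^{\kappa/4}.
$$
Both error terms vanish as $\varepsilon\to0$. Thus $\mathcal N\ge\frac12(C\alpha)^{-k}$, and $\log\mathcal N\ge c\log^2(1/\varepsilon)$.

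*Upper bound.* For $s\le t$, the spectral theorem gives
$$
\|P_sM-P_tM\|^2\le L^{-7/4}(\chi(t)-\chi(s)).
$$
Choose times $0=s_1<\dots<s_d$ at which $\chi$ increases in steps of $\varepsilon^2L^{7/4}$, covering its range. Then $d\le C\varepsilon^{-2}$. Take $z=\Lambda^{-1}(P_{s_j}M)_{j\le d}$ with the Euclidean norm and $\Lambda=C\sqrt d$. Set $h_t(z)=\Lambda z_j$ for the largest $j$ with $s_j\le t$. This is the required closure. ∎
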